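\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem*{definition*}{Definition}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\gap}{\mathit{gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Spectral-Norm Clustering Below $\sqrt{k}$ Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The deterministic clustering model of Kumar and Kannan~\cite{KK10} has two parameters, both measured against the spectral norm of the noise: the \emph{separation} $D$ between centers, and the \emph{margin} $\gamma\le D$ by which a point prefers its own center. Kumar and Kannan need both to be of order $k$, the number of clusters. Awasthi and Sheffet~\cite{AS12} lowered the margin to a constant and the separation to order $\sqrt k$. We ask whether margin can be traded for separation, so that every cluster is still recovered when $D\ll\sqrt k$.

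If the output must have exactly $k$ parts, it cannot: we show that $\sqrt k$ is then optimal for every margin. With a few spare parts it can, and the threshold is $\gamma D^3=\Theta(k)$. Above the threshold we give a polynomial-time algorithm that, given the noise level, outputs a partition into $k+O(k/D^2)$ parts in which every cluster, whatever its size, appears with relative error $O(k/(\gamma D^3))$. For $D\ll\sqrt k$ both bounds are optimal up to constant factors, regardless of running time.

In particular, under the proximity condition of Awasthi and Sheffet, separation of order $k^{1/3}$ suffices, with $O(k^{1/3})$ spare parts. A margin of order $k^{1/4}$ suffices on its own, with $O(\sqrt k)$ spare parts.
\end{abstract}

\section{Introduction}

Many algorithms for mixture models use little about their input beyond a bound on the spectral norm of the noise. Kumar and Kannan~\cite{KK10} turned this into a deterministic model, in which the dataset is arbitrary and the target clustering is only required to be well separated relative to that norm. Awasthi and Sheffet~\cite{AS12} split the requirement in two, one part about the centers and one about individual points. They showed that only the first has to grow with the number of clusters.

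We recall the setting. The data are the rows $A_1,\dots,A_n$ of a matrix $A$. The target clustering $\cT=\{T_1,\dots,T_k\}$ has sizes $n_r=|T_r|$ and means $\mu_r$, and $C$ is the matrix with $C_i=\mu_r$ for $i\in T_r$.

\begin{definition*}
Let $\sigma>0$ and $0\le\gamma\le D$, and put $\gap_{r,s}=\sigma\,(1/\sqrt{n_r}+1/\sqrt{n_s})$. The clustering $\cT$ is \emph{$(D,\gamma)$-separated at level $\sigma$} if $\|A-C\|\le\sigma$ and, for all $r\ne s$,
\begin{align}
\|\mu_r-\mu_s\|&\ge D\cdot\gap_{r,s},\label{eq:sep}\\
\|A_i-\mu_s\|^2-\|A_i-\mu_r\|^2&\ge\gamma\cdot\gap_{r,s}\,\|\mu_r-\mu_s\|\qquad\text{for every } i\in T_r.\label{eq:prox}
\end{align}
\end{definition*}

Condition~\eqref{eq:sep} is \emph{center separation}. Given~\eqref{eq:sep}, condition~\eqref{eq:prox} is equivalent to the usual \emph{proximity condition}: along the line through the two centers, $A_i$ is nearer to $\mu_r$ than to $\mu_s$ by at least $\gamma\cdot\gap_{r,s}$. We measure a partition $\cZ$ by the target cluster it treats worst,
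\[
\err(\cZ,\cT)=\max_r\ \min_{Z\in\cZ}\ \frac{|Z\triangle T_r|}{n_r}.
\]
If the error is below $1/2$, then different clusters are matched to different parts.

When $D$ is a large multiple of $\sqrt k$, the algorithm of~\cite{AS12} has error $O(k/D^2)$, and it recovers $\cT$ exactly if $\gamma$ is also at least a constant. For smaller $D$ their analysis no longer guarantees that every cluster is found, however large the margin is. The margin is used there only to finish a job that separation has nearly done. It is natural to ask whether it can replace some of the separation, and at what rate.

\subsection{Our Contribution}

\paragraph{The trade-off.} The relevant quantity turns out to be $\gamma D^3$.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that the following holds whenever $0<\gamma\le D\le\sqrt k$ and $\gamma D^3\ge ck$. Suppose $A$ has a $k$-clustering that is $(D,\gamma)$-separated at level $\sigma$. Given $A,k,\sigma,D,\gamma$, one can compute in polynomial time a partition $\cZ$ with at most $k+O(k/D^2)$ parts such that
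\[
\err(\cZ,\cT)=O\Bigl(\frac{k}{\gamma D^3}\Bigr)
\]
simultaneously for all such clusterings $\cT$.
\end{theorem}

Nothing is assumed about the cluster sizes or the dimension. Below $\sqrt k$ the target need not be unique, and different targets can have entirely different clusters. The theorem says that the clusters of all of them fit, up to a small error, into one partition with $(1+O(1/D^2))k$ parts. The following table omits constant factors.

\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & margin $\gamma$ & separation $D$ & spare parts & error\\
\hline
Kumar--Kannan & $k$ & $k$ & $0$ & $0$\\
Awasthi--Sheffet & $0$ & $\sqrt k$ & $0$ & $0.01$\\
Awasthi--Sheffet & $1$ & $\sqrt k$ & $0$ & $0$\\
Theorem~\ref{thm:main} & $1$ & $k^{1/3}$ & $k^{1/3}$ & $0.01$\\
Theorem~\ref{thm:main} & $k^{1/4}$ & $k^{1/4}$ & $\sqrt k$ & $0.01$\\
\hline
\end{tabular}
\end{center}

\paragraph{Optimality.} Neither the error nor the number of parts can be improved.

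\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that the following holds whenever $1\le D\le c_0\sqrt k$ and $0\le\gamma\le D$. For each statement below there are a dataset and a nonempty family of $k$-clusterings of it, all $(D,\gamma)$-separated at level $2$, for which the statement is true.
\begin{itemize}
\item[(a)] Every partition, with any number of parts, has average error at least $c_0\min\{1,\,k/(\gamma D^3)\}$ over the family.
\item[(b)] Every partition with at most $k+c_0k/D^2$ parts has error greater than $1/3$ on at least half of the family.
\end{itemize}
In all these clusterings the cluster sizes differ by at most one.
\end{theorem}

Both statements hold for a random member of the family, so they apply to randomized algorithms too. By (b), the $\sqrt k$ of Awasthi and Sheffet is optimal for algorithms that output $k$ parts, even if $\gamma=D$. By (a), the exponents $1/3$ and $1/4$ in the table are optimal, and exact recovery is impossible for $D\le c_0\sqrt k$.

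\paragraph{What we assume.} Unlike the algorithm of~\cite{AS12}, ours is told $\sigma$. Overestimating $\sigma$ by a factor of two only halves $D$ and $\gamma$. So without this input one can try all powers of two, and obtain a list of partitions of which one has the stated guarantee. We also require~\eqref{eq:prox} of every point, as the exact recovery theorems of~\cite{KK10,AS12} do.

\subsection{Notation and Preliminaries}

Except in Section~\ref{sec:lower}, we scale $A$ so that $\sigma=1$, and we fix one target $\cT$ as in Theorem~\ref{thm:main}. The algorithm does not depend on this choice. We write
\[
E=A-C,\qquad g_r=1/\sqrt{n_r},\qquad d_{rs}=\|\mu_r-\mu_s\|,\qquad h_{rs}=\gamma(g_r+g_s)d_{rs},
\]
so that $h_{rs}$ is the right side of~\eqref{eq:prox}. The analysis runs on four numbers:
\[
M=k/D^2,\qquad \Gamma=\gamma D,\qquad \lambda=\beta\Gamma,\qquad \eta=M/\lambda .
\]
Here $\beta$ is a small absolute constant, and $c$ is then chosen large in terms of $\beta$. The constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ in Sections~\ref{sec:one} and~\ref{sec:two} depend on neither. Thus $\eta\le1/(\beta c)$ is as small as we like, and
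\[
1\le M\ll\lambda\ll\Gamma\le D^2,\qquad h_{rs}\ge\Gamma/\min\{n_r,n_s\}.
\]

Let $B_r$ be the open ball of radius $Dg_r/2$ around $\mu_r$. These balls are disjoint, and a point of $B_r$ is at distance at least $d_{rs}/2$ from $\mu_s$ for $s\neq r$. For a set $S$ of rows, $\mu(S)$ is its mean and $Q(S,x)=\sum_{i\in S}\|A_i-x\|^2$. Recall that $Q(S,x)=Q(S,\mu(S))+|S|\,\|x-\mu(S)\|^2$. A hat denotes projection onto the span of the top $k$ right singular vectors of $A$. As is customary, we treat the SVD as an exact polynomial-time operation.

\paragraph{Basic Facts.} We use three known facts, all proved in Appendix~\ref{app}. The first goes back to~\cite{McS01,AM05} and is also the starting point of~\cite{AS12}.

\begin{fact}\label{f:svd}
$\|\hat A-\hat C\|_F^2\le k$, \ $\|\hat A-C\|_F^2\le 8k$, \ and $\|\mu_r-\hat\mu_r\|\le g_r$ for every $r$.
\end{fact}

\begin{fact}\label{f:sum}
For all vectors $a,v$ we have $\|\sum_i a_iE_i\|\le\|a\|$ and $\sum_i\ip{E_i}{v}^2\le\|v\|^2$. If $S\subseteq T_r$ and $u=|S|\,\|x-\mu_r\|^2$, then
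\[
u-2\sqrt u\ \le\ Q(S,x)-Q(S,\mu_r)\ \le\ u+2\sqrt u\ \le\ 2u+1 .
\]
\end{fact}

The third is list-decodable mean estimation, by the algorithm SIFT of Diakonikolas, Kane, Kongsgaard, Li and Tian~\cite{DKKLT21}. A list of polynomial length is enough for us.

\begin{fact}\label{f:sift}
Given a set $U$ of rows and an integer $1\le t\le|U|$, one can compute in polynomial time a list of points with the following property. For every $r$ with $|U\cap T_r|\ge t$, some point of the list is within distance $4\sqrt{|U|}/t$ of $\mu_r$.
\end{fact}

\subsection{Formal Description of the Algorithm}

The algorithm appears in Figure~\ref{fig}. Its core is a local search on the $k$-means cost with a price of $\lambda$ per part,
\[
\Phi(\cZ)=\sum_{Z\in\cZ}Q(Z,\mu(Z))+\lambda|\cZ| .
\]
Empty parts are always discarded. The \emph{center} of a part is its mean, and $N$ denotes the matrix whose row $N_i$ is the center of the part containing $i$.

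\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Part I: Seeds and candidates.}
\begin{itemize}
\item Run a constant-factor approximation algorithm for $k$-means (e.g.\ \cite{KMN02}) on $\hat A$. Let $\cZ^0$ be its partition. Call its centers \emph{seeds}, and let $Y_i$ be the seed serving $\hat A_i$.
\item For all $m,j\in\{1,\dots,n\}$ form the sets
\[
U_m=\Bigl\{i:\|\hat A_i-Y_i\|\ge\tfrac{D}{32\sqrt m}\Bigr\},\qquad
U_{m,j}=\Bigl\{i:\|\hat A_i-\hat A_j\|\le\tfrac{D}{4\sqrt m}\Bigr\}.
\]
Apply Fact~\ref{f:sift} to each of them, with every $t$. Call the resulting points \emph{candidates}.
\end{itemize}
\textbf{Part II: Local search.} Start from $\cZ^0$. While one of the following steps lowers $\Phi$ by more than $1/n$, perform it.
\begin{itemize}
\item \emph{Move} one point to another part.
\item \emph{Merge} two parts.
\item \emph{Open} a candidate $x$: the points with $\|A_i-x\|<\|A_i-N_i\|$ form a new part.
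\item \emph{Split} a part $Z$: for a candidate $x$ and an integer $m$, the $m$ points of $Z$ with the largest values of $\ip{A_i}{\mu(Z)-x}$ form a new part.
\end{itemize}
\textbf{Part III: Pruning.} Call a part $Z$ \emph{crowded} if at least $\lambda/200$ seeds lie within distance $D/(4\sqrt{|Z|})$ of its center. Unite all crowded parts into one.
\end{minipage}}
\caption{The algorithm, for $\sigma=1$.}\label{fig}
\end{figure}

\begin{itemize}
\item \textbf{Part I} finds a candidate within $O(\sqrt M\,g_r)$ of every $\mu_r$ (Theorem~\ref{thm:cand}).
\item \textbf{Part II} ends after $O(kn)$ steps at a partition of error $O(\eta)$ (Theorem~\ref{thm:search}).
\item \textbf{Part III} leaves $k+O(M)$ parts and keeps those that match target clusters (Theorem~\ref{thm:prune}).
\end{itemize}
Since $\eta=k/(\beta\gamma D^3)$, these three statements prove Theorem~\ref{thm:main}.

\subsection{Organization and Proofs Overview}

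\paragraph{Organization.} Section~\ref{sec:related} discusses related work. Sections~\ref{sec:one} and~\ref{sec:two} analyze the algorithm, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:open} states an open problem.

\paragraph{Proof outline for Section~\ref{sec:one}.} The seeds can miss about $M$ clusters. Because of the proximity condition, the points of a missed cluster cannot hide next to the seeds of other clusters. This lets us enclose a third of $T_r$ in an explicit set of $O(M)n_r$ points, to which we apply list decoding.

\paragraph{Proof outline for Section~\ref{sec:two}.} Suppose $T_r$ has no center and all other centers are exact. Opening $\mu_r$ would then save $\Gamma/n_r$ on each point of $T_r$, and $\Gamma$ in total. Using a candidate in place of $\mu_r$ wastes $O(M)$. So the step pays for itself when $\Gamma\gg M$, which is the condition $\gamma D^3\gg k$.

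The difficulty is that the other centers are not exact. Each of $k$ neighbors may hold a sliver of $T_r$, and the obvious estimate loses $O(1)$ per neighbor, far more than $\Gamma$ in total. Our main lemma (Lemma~\ref{lem:main}) shows that these losses add up to only $O(M)$. A second difficulty is that the search opens parts which match no cluster of $\cT$. Such a part turns out to take only an $O(1/\lambda)$ fraction of its points from any one cluster. This limits the harm it does, and also lets Part III recognize most of these parts.

\paragraph{Proof outline for Section~\ref{sec:lower}.} We build about $M$ sets, each of which may either form a cluster or be dissolved among about $D^2$ other clusters. A margin of $\gamma$ allows two such sets to share a $1/\Gamma$ fraction of their points. So an $M/\Gamma$ fraction of each set is contested.

\section{Related Work}\label{sec:related}

The closest work is~\cite{AS12}. We use its first step unchanged, and the $D^{-4}$ estimate in the proof of Theorem~\ref{thm:cand} is a version of the one behind its Part~II. Cohen-Addad and Schwiegelshohn~\cite{CS17} approximate the $k$-means cost by local search under separation of order $\sqrt k$. We know of no earlier result, stated in terms of $\|A-C\|$ alone, that recovers every cluster when $D=o(\sqrt k)$.

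Other results use the noise matrices $E^{(r)}$ of the individual clusters. Li, Li, Ling, Strohmer and Wei~\cite{LLLSW20} show that the Peng--Wei relaxation is exact for a margin of order $(\sum_r\|E^{(r)}\|^2)^{1/2}/\sigma$. Diakonikolas, Kane, Lee and Pittas~\cite{DKLP23}, improving on~\cite{DKKLT22}, cluster mixtures of bounded-covariance distributions with no proximity condition. For equal sizes, their separation between $T_r$ and $T_s$ corresponds to $D$ of order $\sqrt k\,(\|E^{(r)}\|+\|E^{(s)}\|)/\sigma$. These results are incomparable with ours. They are stronger when all clusters have the same size and covariance, since then $\|E^{(r)}\|\le\sigma/\sqrt k$. When the clusters are stretched in different directions, every $\|E^{(r)}\|$ can be of order $\sigma$, and they need $D=\Omega(\sqrt k)$.

The algorithm of~\cite{DKLP23} also generates candidates by list decoding and then prunes, and for unequal sizes it too may output more than $k$ parts. Its extra parts subdivide target clusters, whereas we keep each target cluster essentially in one part. The idea of answering an ambiguous instance with a list comes from~\cite{BBV08,CSV17}. The objective $\Phi$ is known as DP-means~\cite{KJ12} or sum-of-squares facility location, and local search for it in fixed dimension is analyzed in~\cite{BV16}. Single-point moves are due to Hartigan~\cite{Har75}, and splitting and merging go back to~\cite{BH65}.

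\section{Part I of the Algorithm}\label{sec:one}

We may take the seeds to be the means of the parts of $\cZ^0$ in $\hat A$, so they lie in the top singular subspace. By Fact~\ref{f:svd}, and since $\|A-\hat A\|_F\le\|E\|_F$,
\begin{equation}\label{eq:seeds}
\|\hat A-Y\|_F^2=O(k),\qquad \|Y-C\|_F^2=O(k),\qquad \Phi(\cZ^0)\le\|E\|_F^2+\lambda k+O(k).
\end{equation}
If some seed is within $Dg_s/16$ of $\mu_s$, fix one such seed and say that $T_s$ \emph{owns} it. No seed has two owners. A cluster that owns no seed contributes at least $D^2/256$ to $\|Y-C\|_F^2$. Hence only $O(M)$ clusters own no seed. As there are at most $k$ seeds, only $O(M)$ seeds have no owner.

\begin{theorem}\label{thm:cand}
For every $r$ there is a candidate $x_r$ with $n_r\|x_r-\mu_r\|^2=O(M)$.
\end{theorem}

\begin{proof}
Call $i\in T_r$ \emph{exposed} if $\|\hat A_i-Y_i\|\ge Dg_r/32$, \emph{central} if $\|\hat A_i-\hat\mu_r\|\le Dg_r/8$, and \emph{hidden} if it is neither. We first show that few points are hidden.

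Let $i$ be hidden. Then $\|Y_i-\hat\mu_r\|\ge3Dg_r/32$. If $v$ is the unit vector along $Y_i-\hat\mu_r$, then $\ip{E_i}{v}=\ip{\hat A_i-\hat\mu_r}{v}\ge Dg_r/16$. By Fact~\ref{f:sum}, each seed therefore serves at most $256n_r/D^2$ hidden points. The seeds that are unowned or owned by $T_r$ serve $O(M/D^2)n_r=O(k/D^4)n_r$ hidden points in all.

Now suppose $i$ is hidden and $Y_i$ is owned by $T_s$ with $s\ne r$. Then $\|\hat A_i-\mu_s\|\le d_{rs}/16$. Put $y=\mu_r-\mu_s$. By~\eqref{eq:prox} we have $\ip{A_i-\mu_s}{y}\ge d_{rs}^2/2$, so
\[
\tfrac7{16}d_{rs}^2\le\ip{A_i-\hat A_i}{y}=\ip{E_i}{y-\hat y}+\ip{\mu_r-\hat\mu_r}{y-\hat y}.
\]
By Fact~\ref{f:svd}, both $y-\hat y$ and $\mu_r-\hat\mu_r$ have length at most $g_r+g_s\le d_{rs}/D$. Hence $\ip{E_i}{y-\hat y}\ge d_{rs}^2/4$. By Fact~\ref{f:sum}, this holds for at most $16/(Dd_{rs})^2\le16n_r/D^4$ points. Summing over $s$, the total number of hidden points is $O(k/D^4)n_r$. This is less than $n_r/3$, because $D^4\ge ck$.

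So at least a third of $T_r$ is exposed, or at least a third is central. In the first case take $U=U_{n_r}$, which has $O(M)n_r$ points by~\eqref{eq:seeds}. In the second case take $U=U_{n_r,j}$ for a central $j$. This set contains all central points. Every $i\in U$ has $\|\hat A_i-\mu_r\|\le3Dg_r/8+g_r$, so $\hat A_i\in B_r$. Thus every $i\in U\setminus T_r$ has $\|\hat A_i-C_i\|\ge Dg_r/2$, and Fact~\ref{f:svd} gives $|U|\le(1+32M)n_r$. In both cases, Fact~\ref{f:sift} with $t=\lceil n_r/3\rceil$ supplies the candidate.
\end{proof}

\section{Part II of the Algorithm}\label{sec:two}

Let $\cZ$ be the partition at which the search stops. Let $Z_r$ be a part whose center is nearest to $\mu_r$, and put
\[
\theta_r=\mu(Z_r),\qquad e_r=n_r\|\theta_r-\mu_r\|^2 .
\]

\begin{theorem}\label{thm:search}
The search stops after $O(kn)$ steps. For every $r$ we have $|Z_r\triangle T_r|=O(\eta)n_r$ and $e_r=O(M)$. Every part $Z\ne Z_r$ satisfies $|Z\cap T_r|\le75|Z|/\lambda$.
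\end{theorem}

We first show that the centers are accurate on average. We then deduce that no cluster is missed, and finally that each cluster is matched by a single part.

\begin{lemma}\label{lem:global}
The search stops after $O(kn)$ steps. At that time $\|N-C\|_F^2=O(k)$ and $|\cZ|\le k+O(k/\lambda)$.
\end{lemma}

\begin{proof}
Consider any partition, with $p$ parts, and let $X=\|N-C\|_F^2$. Since $N-C$ has rank at most $k+p$ and $\|E\|\le1$,
\[
\|A-N\|_F^2-\|E\|_F^2=X-2\ip{E}{N-C}\ge X-2\sqrt{(k+p)X}\ge X/2-2(k+p).
\]
A ball $B_s$ containing no center contributes at least $D^2/4$ to $X$. So if $p<k$, then $\lambda(k-p)\le4\beta X\le X/4$. In every case
\[
\Phi\ge\|E\|_F^2+\lambda k-4k+X/4+(\lambda-2)\max\{p-k,0\}.
\]
Comparing with~\eqref{eq:seeds} gives all three claims.
\end{proof}

Each of the four kinds of step gives a property of the final partition.

\begin{proposition}\label{prop:stable}
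Let $Z,Z'$ be parts of $\cZ$ and let $x$ be a candidate.
\begin{itemize}
\item[(i)] If $S\subseteq Z$, then $Q(S,\mu(Z))\le Q(S,\mu(Z'))+|S|/n$.
\item[(ii)] For any point $y$, at most one part $Z$ has $|Z|\,\|\mu(Z)-y\|^2<\lambda/3$.
\item[(iii)] For every set $S$, \ $\sum_{i\in S}\|A_i-N_i\|^2\le Q(S,x)+2\lambda$.
\item[(iv)] If $x\ne\mu(Z)$, $v$ is the unit vector along $\mu(Z)-x$, and $S\subseteq Z$, then $\sum_{i\in S}\ip{A_i-\mu(Z)}{v}\le\sqrt{2\lambda|S|}$.
\end{itemize}
\end{proposition}

\begin{proof}
Recomputing the means after a step can only lower the cost. So a violation of (i) gives an improving Move, and a violation of (iii) gives an improving Open. Merging two parts that violate (ii) costs less than $2\lambda/3$ and saves $\lambda$. In (iv) we may assume that $S$ consists of the $|S|$ points of $Z$ farthest along $v$. Splitting off $S$ saves at least $|S|\,\|\mu(S)-\mu(Z)\|^2$, which exceeds $2\lambda$ if (iv) fails.
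\end{proof}

If some part has $|Z|\,\|\mu(Z)-\mu_r\|^2<\lambda/3$, we call it the \emph{home} of $T_r$. It is unique by (ii).

\subsection{The Centers Are Accurate on Average}

Let $V_s$ be the union of the parts whose centers lie in $B_s$, and let
\[
W_s=\sum_{i\in V_s\triangle T_s}\|N_i-C_i\|^2 .
\]
Each point appears in at most two of these sums, and each term of $W_s$ is at least $(Dg_s/2)^2$. By Lemma~\ref{lem:global},
\begin{equation}\label{eq:W}
\sum_s W_s/D^2=O(M),\qquad |V_s\triangle T_s|\le4W_sn_s/D^2,\qquad |V_s|=O(M)n_s .
\end{equation}

\begin{lemma}\label{lem:drift}
For every $s$, \ $\sqrt{e_s}\le(4\sqrt{W_s}+40W_s)/D$.
\end{lemma}

\begin{proof}
If $V_s$ is empty, then $W_s\ge e_s\ge\sqrt{e_s}\,D/2$. Otherwise $\sqrt{e_s}<D/2$, which settles the case $W_s\ge D^2/8$. So assume $W_s<D^2/8$. Then $|V_s|\ge n_s/2$. For each part $Z\subseteq V_s$ put
\[
b_Z=|Z|(\mu(Z)-\mu_s)=\sum_{i\in Z}E_i+\sum_{i\in Z\setminus T_s}(C_i-\mu_s),\qquad
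y_Z=\sum_{i\in Z\setminus T_s}\|C_i-\mu_s\| .
\]
For $i\in V_s\setminus T_s$ we have $\|C_i-\mu_s\|\le2\|N_i-C_i\|\le4\|N_i-C_i\|^2/(Dg_s)$. Hence $y=\sum_Zy_Z$ is at most $4W_s\sqrt{n_s}/D$.

By Fact~\ref{f:sum}, $\|b_Z\|\le\sqrt{|Z|}+y_Z$. Unless $Z$ is the home of $T_s$, we also have $\|b_Z\|\ge\sqrt{\lambda|Z|/3}\ge2\sqrt{|Z|}$, and so $\|b_Z\|\le2y_Z$. Since $\sum_{i\in T_s}E_i=0$, we have $\|\sum_Zb_Z\|\le\sqrt{|V_s\triangle T_s|}+y$. So the home, if it is among these parts, has $\|b_Z\|\le\sqrt{|V_s\triangle T_s|}+3y$. Altogether
\[
\tfrac12\sqrt{n_se_s}\le|V_s|\,\|\theta_s-\mu_s\|\le\sum_Z\|b_Z\|\le\sqrt{|V_s\triangle T_s|}+5y ,
\]
and~\eqref{eq:W} finishes the proof.
\end{proof}

The next lemma says that on a small set, replacing $\mu_s$ by $\theta_s$ uses up half of the margin, plus a term whose sum over all $s$ is $O(M)$.

\begin{lemma}[Main Lemma]\label{lem:main}
Let $r\ne s$ and suppose $\theta_s\in B_s$. If $S\subseteq T_r\cup T_s$ and $|S|\,d_{rs}^2\le100$, then
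\[
|Q(S,\theta_s)-Q(S,\mu_s)|\le\tfrac12|S|\,h_{rs}+O(W_s/D^2).
\]
\end{lemma}

\begin{proof}
Let $\delta=\theta_s-\mu_s$ and $z=\sqrt{|S|}\,g_s$. Then $\|\delta\|\le d_{rs}$ and $z\le10/D$. The difference equals $|S|\,\|\delta\|^2-2\sum_{i\in S}\ip{E_i+C_i-\mu_s}{\delta}$. By Fact~\ref{f:sum} and Lemma~\ref{lem:drift}, its absolute value is at most
\[
\bigl(3|S|d_{rs}+2\sqrt{|S|}\bigr)\|\delta\|\le32z\sqrt{e_s}=O\bigl(z\sqrt{W_s}/D\bigr)+O(zW_s/D)\le z^2+O(W_s/D^2).
\]
The last step applies the AM--GM inequality to the first term and $z\le10/D$ to the second. Finally, $z^2=|S|/n_s\le|S|h_{rs}/\Gamma$.
\end{proof}

\subsection{No Cluster Is Missed}

The parts cut $T_r$ into \emph{pieces} $Z\cap T_r$. Call a piece \emph{thin} if $|Z\cap T_r|\,\|\mu(Z)-\mu_r\|^2\le25$. Directly from the definitions,
\begin{equation}\label{eq:thin}
|Z\cap T_r|\le75|Z|/\lambda\qquad\text{if $Z\cap T_r$ is thin and $Z$ is not the home of $T_r$.}
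\end{equation}

\begin{proposition}\label{prop:thin}
If $\|\mu(Z)-\mu_r\|\ge2\|\theta_r-\mu_r\|$, then $Z\cap T_r$ is thin.
\end{proposition}

\begin{proof}
Let $u=|Z\cap T_r|\,\|\mu(Z)-\mu_r\|^2$. Proposition~\ref{prop:stable}(i) with $Z'=Z_r$, together with Fact~\ref{f:sum}, gives $u-2\sqrt u\le u/4+\sqrt u+1$. This fails for $u>25$.
\end{proof}

Call $Z$ a \emph{neighbor} of $T_r$ if $Z=Z_s$ for some $s\ne r$ with $\theta_s\in B_s$. Let $G_r$ be the union of the thin pieces of $T_r$ that lie in neighbors.

\begin{lemma}\label{lem:pieces}
For every $r$:
\begin{itemize}
\item[(a)] The thin pieces of $T_r$ that lie neither in a neighbor nor in the home have total size $O(\eta)n_r$.
\item[(b)] $\sum_{i\in G_r}\|A_i-N_i\|^2-Q(G_r,\mu_r)\ge\Gamma|G_r|/(2n_r)-O(M)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:global}, only $O(M)$ balls $B_s$ contain no center. So $T_r$ has at least $k-O(M)$ neighbors, and only $O(k/\lambda+M)=O(k/\lambda)$ parts are not neighbors. If the center of such a part is outside $B_r$, a thin piece in it has at most $100n_r/D^2$ points. These pieces have total size $O(k/(\lambda D^2))n_r=O(\eta)n_r$. The remaining pieces lie in $V_r$. By~\eqref{eq:thin} and~\eqref{eq:W} their total size is at most $75|V_r|/\lambda=O(\eta)n_r$.

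(b) Let $S=Z_s\cap T_r$ be a thin piece in a neighbor. Since $\|\theta_s-\mu_r\|\ge d_{rs}/2$, Lemma~\ref{lem:main} applies. With~\eqref{eq:prox} it gives $Q(S,\theta_s)-Q(S,\mu_r)\ge|S|h_{rs}/2-O(W_s/D^2)$. Sum over $s$, and use $h_{rs}\ge\Gamma/n_r$ and~\eqref{eq:W}.
\end{proof}

\begin{lemma}\label{lem:present}
For every $r$ we have $e_r\le10\lambda$. In particular, $\|\theta_r-\mu_r\|\le Dg_r/8$.
\end{lemma}

\begin{proof}
Suppose $e_r>10\lambda$. Then any one thin piece, in particular a thin piece in the home, has at most $25n_r/e_r=O(\eta)n_r$ points. Let $S$ be the union of $G_r$ and all pieces of $T_r$ that are not thin. By Lemma~\ref{lem:pieces}(a), $|S|\ge n_r/2$.

For a piece $S'=Z\cap T_r$ that is not thin, Fact~\ref{f:sum} gives
\[
Q(S',\mu(Z))-Q(S',\mu_r)\ge\tfrac12|S'|\,\|\mu(Z)-\mu_r\|^2\ge5\lambda|S'|/n_r .
\]
Add these inequalities to Lemma~\ref{lem:pieces}(b), and use $\Gamma\ge10\lambda$:
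\[
\sum_{i\in S}\|A_i-N_i\|^2\ge Q(S,\mu_r)+\tfrac52\lambda-O(M).
\]
By Theorem~\ref{thm:cand} and Fact~\ref{f:sum}, $Q(S,x_r)\le Q(S,\mu_r)+O(M)$. Since $M=\eta\lambda$, this contradicts Proposition~\ref{prop:stable}(iii). The second claim follows from $\lambda\le\beta D^2$.
\end{proof}

\subsection{One Part per Cluster}

\begin{lemma}\label{lem:pure}
Let $Z$ be a part with center $\nu$, and suppose that $e=n_r\|\nu-\mu_r\|^2$ is at most $40\lambda$.
\begin{itemize}
\item[(a)] $|Z\setminus T_r|=O((e+M)/\Gamma)\,n_r$.
\item[(b)] If $|Z|\ge n_r/120$, then $e=O(M)$ and $Z$ is the home of $T_r$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $F=Z\setminus T_r$ and $I=Z\cap T_r$.

(a) Let $s\ne r$ and $S=Z\cap T_s$. Since $\nu\in B_r$, Lemma~\ref{lem:present} gives $\|\nu-\mu_s\|\ge d_{rs}/2\ge2\|\theta_s-\mu_s\|$. So $S$ is a thin piece of $T_s$, and $|S|d_{rs}^2\le100$. Apply Proposition~\ref{prop:stable}(i), then Lemma~\ref{lem:main} and~\eqref{eq:prox}:
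\[
Q(S,\nu)\le Q(S,\theta_s)+|S|/n\le Q(S,\mu_r)-\tfrac12|S|h_{rs}+O(W_s/D^2)+|S|/n .
\]
Summing over $s$ gives $Q(F,\mu_r)-Q(F,\nu)\ge\Gamma|F|/(2n_r)-O(M)$. On the other hand $\nu$ is the mean of $Z$, so by Fact~\ref{f:sum},
\[
Q(F,\mu_r)-Q(F,\nu)=|Z|e/n_r+Q(I,\nu)-Q(I,\mu_r)\le|F|e/n_r+3e+1 .
\]
As $e\le\Gamma/4$, the two bounds give (a).

(b) By (a), $|F|=O(\beta)n_r$. Hence $|I|\ge n_r/200$ and $|Z|\le2n_r$. Let $R=\|\nu-\mu_r\|$, and suppose $e\ge KM$ for a large absolute constant $K$. Then $\|x_r-\mu_r\|\le R/4$ and $|I|R^2\ge16$. The unit vector $v$ along $\nu-x_r$ satisfies $\ip{\nu-\mu_r}{v}\ge R/2$, so
\[
\sum_{i\in F}\ip{A_i-\nu}{v}=\sum_{i\in I}\ip{\nu-A_i}{v}\ge|I|R/2-\sqrt{|I|}\ge|I|R/4=\Omega(\sqrt{n_re}).
\]
By Proposition~\ref{prop:stable}(iv) and (a), the left side is at most $\sqrt{2\lambda|F|}=O(\sqrt{\beta n_re})$. For small $\beta$ this is a contradiction. Thus $e<KM$, and $|Z|R^2\le2e<\lambda/3$.
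\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:search}}]
The number of steps was bounded in Lemma~\ref{lem:global}. Let $Z$ be any part with $\|\mu(Z)-\mu_r\|\le2\|\theta_r-\mu_r\|$. By Lemma~\ref{lem:present}, it satisfies the hypothesis of Lemma~\ref{lem:pure}. If it were not the home of $T_r$, we would have $40\lambda|Z|/n_r\ge\lambda/3$, and Lemma~\ref{lem:pure}(b) would show that it is. So $Z_r$ is the home of $T_r$, and it is the only such part. By Proposition~\ref{prop:thin}, every piece of $T_r$ outside $Z_r$ is thin. Now~\eqref{eq:thin} gives the last claim of the theorem.

By Lemma~\ref{lem:pieces}(a), $|T_r\setminus Z_r|\le|G_r|+O(\eta)n_r$. By Proposition~\ref{prop:stable}(i) and Fact~\ref{f:sum}, the left side of Lemma~\ref{lem:pieces}(b) is at most
\[
Q(G_r,\theta_r)-Q(G_r,\mu_r)+1\le20\lambda|G_r|/n_r+2 .
\]
Since $20\lambda\le\Gamma/4$, we get $|G_r|=O(M/\Gamma)n_r$, and so $|T_r\setminus Z_r|=O(\eta)n_r$. In particular $|Z_r|\ge n_r/2$. Lemma~\ref{lem:pure}(b) now gives $e_r=O(M)$, and Lemma~\ref{lem:pure}(a) gives $|Z_r\setminus T_r|=O(\eta)n_r$.
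\end{proof}

\subsection{Pruning -- Part III of the Algorithm}

Part II may leave $O(k/\lambda)$ spare parts, which is more than we want when $\gamma\ll D$.

\begin{theorem}\label{thm:prune}
None of $Z_1,\dots,Z_k$ is crowded, and all but $O(M)$ of the other parts are crowded.
\end{theorem}

\begin{proof}
Write $\rho_Z=D/(4\sqrt{|Z|})$. Since $|Z_r|\ge n_r/2$ and $\|\theta_r-\mu_r\|\le Dg_r/8$, the ball of radius $\rho_{Z_r}$ around $\theta_r$ lies inside $B_r$. It contains no seed owned by another cluster, so it contains $O(M)<\lambda/200$ seeds.

Let $Z$ be any other part. By Lemma~\ref{lem:global}, after setting aside $O(M)$ parts we may assume that $\sum_{i\in Z}\|N_i-C_i\|^2\le D^2/128$. By Markov's inequality, at least half of the points $i\in Z$ have $C_i$ within $\rho_Z/2$ of $\mu(Z)$. By Theorem~\ref{thm:search}, these points come from at least $\lambda/150\ge2$ different clusters. Any two of these clusters satisfy $Dg_s\le d_{ss'}\le\rho_Z$. So a seed owned by any of them is within $\rho_Z/2+\rho_Z/16$ of $\mu(Z)$. There are at least $\lambda/150-O(M)\ge\lambda/200$ such seeds.
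\end{proof}

\section{Lower Bounds}\label{sec:lower}

Both parts of Theorem~\ref{thm:lower} use one construction. Let $t=\lceil(128D)^2\rceil$. Let $b\ge2$ and $0\le\ell\le t/2$ be integers with $(b-1)\ell\le t$. Choose sets $S_1,\dots,S_b$ of size $t$ such that any two share exactly $\ell$ elements and no element lies in three. Let $P$ be their union, and let $\kappa_p\in\{1,2\}$ be the number of sets containing $p$. Put $\pi=\ell/t$ and $w=1/(2\sqrt{\max\{\ell,1\}})$.

Take orthonormal vectors $u_p,u'_p$ for $p\in P$ and $f_1,\dots,f_b$, and identify each $p\in P$ with the point
\[
a_p=u_p+w\sum_{j:\,p\in S_j}f_j .
\]
The mean of $S_j$ is $\frac1t\sum_{p\in S_j}u_p+wf_j+w\pi\sum_{j'\ne j}f_{j'}$. Expanding the square gives
\begin{equation}\label{eq:L}
\|a_p-\mu(S_j)\|^2=\begin{cases}L_p-\xi&\text{if }p\in S_j,\\ L_p+\xi&\text{if }p\notin S_j,\end{cases}
\end{equation}
where $L_p=1+w^2\bigl(\kappa_p(1-2\pi)+\pi+(b-1)\pi^2\bigr)$ and $\xi=1/t+w^2(1-\pi)$. Since $\pi\le1/2$ and $(b-1)\pi\le1$, we have $1\le L_p\le3/2$ and $\xi\ge w^2/2$.

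The dataset consists of:
\begin{itemize}
\item the points $a_p$;
\item for each $p$, an \emph{anchor}, which is a group of $t$ copies of $a_p+\sqrt{L_p}\,u'_p$;
\item any number of \emph{fillers}, each a group of $t$ copies of a vector of length $2$ in a new orthogonal direction.
\end{itemize}
Let $J$ be a set of indices for which the sets $S_j$, $j\in J$, are pairwise disjoint. The clustering $\cT_J$ has one cluster for each such $S_j$, one for each anchor and one for each filler. A point $a_p$ that lies in no chosen set joins its anchor. All clusters have size $t$ or $t+1$.

\begin{lemma}\label{lem:gadget}
If $\gamma\max\{\ell,1\}\le D$, then $\cT_J$ is $(D,\gamma)$-separated at level $2$.
\end{lemma}

\begin{proof}
The rows of $A-C$ in the cluster of the anchor of $p$ are multiples of $u'_p$, of total squared length at most $L_p$. The rows in a chosen $S_j$ are obtained by centering the vectors $a_p-wf_j$. These vectors form a matrix of norm at most $1+w\sqrt\ell\le3/2$, and centering does not increase the norm. Different clusters use orthogonal directions, because $|J|\ge2$ forces $\ell=0$. Hence $\|A-C\|\le2$, and $\gap_{r,s}\le4/\sqrt t\le1/(32D)$.

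All points have length at most $2$, so any two centers are within distance $4$. The center of an anchor or filler cluster has a coordinate of at least $1/2$ in which all other centers vanish. The centers of two chosen sets differ by $w=1/2$ in a coordinate $f_j$. So any two centers are at least $1/2$ apart, which gives~\eqref{eq:sep}.

The right side of~\eqref{eq:prox} is at most $\gamma/(8D)\le w^2/2\le1/8$. A point of an anchor or filler has squared distance at most $1/2$ from its own center and at least $1$ from any other. Now consider $a_p$. Its squared distance from its own center is at most $L_p$. Its squared distance from the center of another point's anchor cluster, or of a filler, is at least $2\ge L_p+1/2$. From the center of a chosen set not containing it, the squared distance is $L_p+\xi$. Finally, if $p$ lies in a chosen set, then by~\eqref{eq:L} it is at squared distance $L_p-\xi$ from its own center and $L_p$ from its anchor. In each case the left side of~\eqref{eq:prox} is at least $w^2/2$.
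\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
For small $c_0$ we have $k\ge4t$. In both parts below $b\le k/(2t)$, so $|J|+|P|\le k$. We add fillers to bring the number of clusters to exactly $k$.

(a) Take $\ell=\lfloor\min\{D/\gamma,\,t/2\}\rfloor\ge1$ and $b=\min\{\lfloor k/(2t)\rfloor,\ 1+\lfloor t/\ell\rfloor\}\ge2$, reading $D/0$ as $\infty$. The family is $\cT_{\{1\}},\dots,\cT_{\{b\}}$. Fix a partition and let $\epsilon_j$ be its error on $\cT_{\{j\}}$.

If at least half of the $\epsilon_j$ are $1/2$ or more, we are done. Otherwise $b'\ge(b+1)/2$ of the sets $S_j$ are matched by a part with error $\epsilon_j<1/2$. These parts are distinct, since $|S_j\triangle S_{j'}|\ge t$. So a point shared by two of these sets is missing from at least one of the two parts. Therefore $\sum_j\epsilon_jt\ge\binom{b'}2\ell$, and the average error is at least $(b-1)\ell/(8t)$. If $\ell=\lfloor t/2\rfloor$ or $b-1=\lfloor t/\ell\rfloor$, this is $\Omega(1)$. Otherwise $\ell\ge D/(2\gamma)$ and $b-1\ge k/(8t)$, and it is $\Omega(k/(\gamma D^3))$.

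(b) Take $\ell=0$ and $b=2\lfloor k/(4t)\rfloor=\Omega(k/D^2)$. The family consists of all $\cT_J$ with $|J|=b/2$. The sets $S_j$, the anchors and the fillers form $k+b/2$ disjoint groups of $t$ points. If $|Z\triangle G|<t/2$ for a group $G$, then more than half of $Z$ lies in $G$. So a partition with fewer than $k+b/2$ parts leaves some group $G$ with $|Z\triangle G|\ge t/2$ for all parts $Z$. At least half of the clusterings in the family have a cluster that differs from $G$ by at most one point. On these the error is at least $(t/2-1)/(t+1)>1/3$.
\end{proof}

\section{An Open Problem}\label{sec:open}

Both~\cite{KK10} and~\cite{AS12} give guarantees that degrade gradually when a few points violate the proximity condition. Does Theorem~\ref{thm:main} have such a version? A natural assumption is that, for each $r$, at most $\epsilon n_r$ points violate~\eqref{eq:prox} for a pair of clusters that includes $T_r$. One would hope for error $O(\epsilon+k/(\gamma D^3))$. Our proof does not give this. The obstacle is Lemma~\ref{lem:pure}(a), which adds up the margins of all foreign points in a part. A single violating point can have a negative margin of order $D^2/n_r$, and so cancel the margins of $D/\gamma$ others. Replacing the mean of a part by a robust estimate might help, but the search would then no longer be guaranteed to decrease $\Phi$.

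\appendix
\section{Proofs of the Basic Facts}\label{app}

\begin{proof}[\textbf{Proof of Fact~\ref{f:svd}}]
The matrix $\hat A-\hat C$ is a projection of $E$, so it has norm at most $1$ and rank at most $k$. Since $C$ has rank at most $k$, we have $\|A-\hat A\|\le\|E\|\le1$. So $\hat A-C$ has norm at most $2$ and rank at most $2k$. Finally, $\mu_r-\hat\mu_r$ is the average of $n_r$ rows of $A-\hat A$, and their sum has length at most $\sqrt{n_r}$.
\end{proof}

\begin{proof}[\textbf{Proof of Fact~\ref{f:sum}}]
The first two claims restate $\|E\|\le1$. For the third, $Q(S,x)-Q(S,\mu_r)=u-2\ip{\sum_{i\in S}E_i}{x-\mu_r}$, and the inner product is at most $\sqrt u$ in absolute value.
\end{proof}

\begin{proof}[\textbf{Proof of Fact~\ref{f:sift}}]
The procedure and its invariant are those of~\cite{DKKLT21}. Let $q=\lceil4|U|/t\rceil\le5|U|/t$, and pad with zero coordinates so that the dimension is at least $q$. Start with weights $w_i=1$ for $i\in U$.

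In each round, let $m$ and $\Sigma$ be the weighted mean and covariance of $U$. Let $\ell_1\ge\dots\ge\ell_q$ be the top eigenvalues of $\Sigma$, let $v_1,\dots,v_q$ be their eigenvectors, and let $\Pi$ be the projection onto their span. Add $m+\Pi(A_i-m)$ to the list for every $i\in U$. If $\ell_q=0$, stop. Otherwise let $\tau_i=\sum_{j\le q}\ip{A_i-m}{v_j}^2/\ell_j$, and multiply $w_i$ by $1-\tau_i/\tau_{\max}$, where the maximum is over points of positive weight. Stop if no weight remains. Each round removes a point, so there are at most $|U|$ rounds.

Let $S=U\cap T_r$ have at least $t$ points. Initially
\begin{equation}\label{eq:inv}
w(S)^2/w(U)\ge t^2/|U| .
\end{equation}
Consider a round in which~\eqref{eq:inv} holds. Then $a=w(S)/w(U)\ge t/|U|\ge4/q$. The weighted mean $m_S$ of $S$ satisfies $a(m_S-m)(m_S-m)^T\preceq\Sigma$. The weighted covariance of $S$ has norm at most $1/w(S)$, since $\|E\|\le1$. So the weighted average of $\tau_i$ over $S$ is at most $1/a+q/(w(S)\ell_q)$, while over $U$ it equals $q$.

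If $\ell_q\ge4/w(S)$, the first average is at most $q/2$. With $y=q/\tau_{\max}\le1$, the update multiplies $w(U)$ by $1-y$ and $w(S)$ by at least $1-y/2$. So the procedure continues, and~\eqref{eq:inv} is preserved.

Hence some round satisfies both~\eqref{eq:inv} and $\ell_q<4/w(S)$. In that round
\[
\|(I-\Pi)(m-m_S)\|^2\le\ell_q/a\le4|U|/t^2,\qquad\|m_S-\mu_r\|^2\le1/w(S)\le|U|/t^2 .
\]
Also $\sum_{i\in S}\|\Pi E_i\|^2\le q$, so some $i\in S$ has $\|\Pi E_i\|^2\le5|U|/t^2$. The listed point $m+\Pi(A_i-m)$ differs from $\mu_r$ by $\Pi E_i+(I-\Pi)(m-\mu_r)$, whose squared length is at most $(5+9)|U|/t^2$.
\end{proof}

\end{document}
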